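# When Do Medians Suffice for Envy-Free Cake-Cutting with Single-Peaked Preferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little agents with single-peaked preferences need to reveal for a cake to be divided without envy. If value densities are log-concave and have distinct medians, one query per agent suffices: an allocation computed from the medians alone is exactly envy-free, and gives each of the $n$ agents more than $1/n$. For $n\ge3$ and medians at least $\delta\le 1/(100n)$ apart, the worst-case number of intervals that such an allocation requires is $\Theta(n^2/\delta)$. For arbitrary unimodal densities, distinct peaks and distinct medians suffice together, but not separately. On the triangular domain of Wang and Wu (2019), deterministic envy-free mechanisms need at least $2n-2$ queries in the worst case, whereas a randomized mechanism with at most $3n/2$ queries is envy-free with probability one on every profile.

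## 1. Introduction

In the cake-cutting problem, a mediator divides a heterogeneous good among $n$ agents whose preferences she must discover by asking queries (Steinhaus, 1948; Robertson and Webb, 1998). With unrestricted preferences, an envy-free allocation can be found with polynomially many queries (Mackenzie and Suzuki, 2026; Aziz, 2026). However, $\Omega(n^2)$ queries are necessary, even with randomization (Procaccia, 2009; Farhadi and Hajiaghayi, 2026), and one simultaneous round of reports cannot guarantee envy-freeness (Balkanski et al., 2014).

Single-peaked preferences are much cheaper. When value densities are symmetric triangles, Wang and Wu (2019) obtain envy-freeness with $2n$ queries. Bhardwaj, Kumar and Ortega (2020) observe that this mechanism leaves every agent with a utility of exactly $1/n$, and propose mechanisms that do better. All of these begin by learning every density completely. The protocols for piecewise linear and polynomial densities (Kurokawa et al., 2013; Brânzei, 2015) also rely on preferences having finitely many parameters. We ask whether single-peakedness allows the mediator to remove envy *without* learning the preferences.

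We show that it does. Suppose that densities are log-concave, an infinite-dimensional class containing the triangles, and ask each agent only where she would halve the cake. If the answers are distinct, a single allocation is strictly envy-free for all profiles consistent with them (Proposition 1). On such triangular profiles, every agent is better off than under the Wang–Wu mechanism, with half as many queries. The cost is fragmentation, whose worst-case order we determine for $n\geq3$ and close medians (Proposition 2). Log-concavity can be weakened to unimodality if the agents also report their peaks and these too are distinct (Proposition 3). Finally, for triangular densities, we allow ties. The Wang–Wu mechanism turns out to be within two queries of the deterministic optimum, but randomization saves a quarter of its queries if envy-freeness is required with probability one (Proposition 4, Table 1).

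Our construction borrows three ideas. Fractional shares built from a proper scoring rule are envy-free (Freeman et al., 2024), and ours come from a scoring rule for quantiles (see Gneiting and Raftery, 2007). Strictly envy-free shares can be approximated by actual pieces, as in Webb (1999) and Chèze (2020), who spend further queries on the approximation. We also use the mirror-image cutting pattern of Wang and Wu. What we add is a way of approximating the shares with no further queries, uniformly over densities that may be arbitrarily concentrated.

## 2. Model

The cake is $[0,1]$ and there are $n\ge2$ agents. Agent $i$ has a bounded density $v_i\ge0$ with integral one, extended by zero outside the cake. Her value for a piece $P$, meaning a finite union of intervals, is $V_i(P)=\int_Pv_i$. We write $V_i(x,y)$ for $V_i([x,y])$, $F_i(x)$ for $V_i(0,x)$, and $|P|$ for the length of $P$. We do not assume that every part of the cake is desired by somebody.

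We consider three domains, each contained in the next.

- A density is *triangular* if $v(x)=\max\{0,h-k|x-p|\}$ on $[0,1]$, with $p\in[0,1]$ and $k>0$. These are the single-peaked densities of Wang and Wu. Slopes may differ across agents.
- A density is *log-concave* if it is positive exactly on an interval, on which $\log v$ is concave. Examples include asymmetric triangles and truncated normal and exponential densities. We always take the upper semicontinuous version.
- A density is *unimodal with peak $p$* if it is non-decreasing on $[0,p]$ and non-increasing on $[p,1]$.

An *allocation* $X=(X_1,\dots,X_n)$ partitions the whole cake into pieces. We ignore the ownership of finitely many points. The allocation is *envy-free* if $V_i(X_i)\ge V_i(X_j)$ for all $i\neq j$, and *strictly envy-free* if these inequalities are strict. Summing over $j$, these properties imply $V_i(X_i)\ge1/n$ and $V_i(X_i)>1/n$, respectively.

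Mechanisms use Robertson–Webb queries, which are answered truthfully. The query $\mathrm{Eval}_i(x,y)$ returns $V_i(x,y)$. The query $\mathrm{Cut}_i(x,\beta)$ returns the smallest $y\ge x$ with $V_i(x,y)=\beta$, or reports that there is none. The answer to $\mathrm{Cut}_i(0,\alpha)$ is agent $i$'s *$\alpha$-mark*, and her $1/2$-mark is her *median*.

The median of a triangle that is not truncated by the ends of the cake is its peak. For such profiles, having distinct medians is the same as having distinct peaks, the generic case studied by Bhardwaj et al. (2020).

## 3. Results

We first describe the *tilted stripes* (TS) construction. Fix $\alpha\in[1/4,3/4]$, and suppose that the agents' $\alpha$-marks $q_1<\dots<q_n$ are at least $\delta$ apart. The construction also takes *anchors* $z_1,\dots,z_n\in[0,1]$, at least $\delta$ apart, and a radius $0<\eta<\delta/2$. It has three steps.

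1. *Shares.* For $s=1,\dots,n-1$, let $t_s=(q_s+q_{s+1})/2$ and $g_s(x)=\mathbf 1\{x\le t_s\}-\alpha$. Agent $i$'s share at $x$ is
$$f_i(x)=\frac1n+\frac1{n^2}\sum_{s=1}^{n-1}\Big(\mathbf 1\{s\ge i\}-\frac sn\Big)g_s(x).$$
It is immediate that
$$\sum_if_i=1,\qquad 0<f_i<\frac2n,\qquad f_i-f_{i+1}=\frac{g_i}{n^2},\qquad |f_i-f_j|<\frac1n. \tag{1}$$

2. *Reserves.* Agent $i$ receives all of $R_i=[z_i-\eta,z_i+\eta]\cap[0,1]$.

3. *Stripes.* The remaining cake $S$ is cut at the points $t_s$, and then into as few *blocks* of length at most $n\eta/256$ as possible. The shares are constant on each block. The left half of a block is divided among agents $1,\dots,n$, in this order, with lengths proportional to their shares. The right half is its mirror image.

There are at most $256/(n\eta)+2n$ blocks, each with $2n-1$ stripes. The allocation therefore has at most $512/\eta+4n^2$ intervals.

Relative to agent $i+1$, agent $i$ has a larger share to the left of $t_i$ and a smaller share to its right, at a rate that both find favourable. The stripes only approximate these shares, and the approximation is poor for an agent whose density is very concentrated. Her reserve compensates her for this error, while the tilt compensates her for the reserves of the others. The two brackets in the following lemma express these two comparisons.

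**Lemma 1.** *Let $v_i$ be unimodal and $j\ne i$. Let $J$ be the interval of length $\delta/2$ that starts at $q_i$ and extends towards $q_j$. Let $B=\max_{l\ne i}V_i(R_l)$ and $M=\sup_{x\notin R_i}v_i(x)$. The TS allocation satisfies*
$$V_i(X_i)-V_i(X_j)\ \ge\ \Big[\frac{V_i(J)}{n^2}-2B\Big]+\Big[\frac{V_i(R_i)}2-\frac{\eta M}{32}\Big]. \tag{2}$$

*Proof.* Let $e=\mathbf 1_{X_i}-\mathbf 1_{X_j}-(f_i-f_j)$ on $S$, and $e=0$ elsewhere. Then
$$V_i(X_i)-V_i(X_j)=\int_0^1v_i(f_i-f_j)+\Big(V_i(R_i)-V_i(R_j)-\sum_l\int_{R_l}v_i(f_i-f_j)\Big)+\int_0^1v_ie. \tag{3}$$
We bound the three terms in turn.

If $j>i$, the first term equals $n^{-2}\sum_{s=i}^{j-1}(F_i(t_s)-\alpha)$ by (1). If $j<i$, it equals $n^{-2}\sum_{s=j}^{i-1}(\alpha-F_i(t_s))$. In both cases every summand is at least $V_i(J)$, so the term is at least $V_i(J)/n^2$.

Since $|f_i-f_j|<1/n$, the second term is at least
$$V_i(R_i)-B-\frac{V_i(R_i)+(n-1)B}{n}\ \ge\ \frac{V_i(R_i)}2-2B.$$

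For the third term, note that $e$ integrates to zero over each block. Over a subinterval of a block of length $L$, the integral of $\mathbf 1_{X_i}-f_i$ is at most $f_iL\le\eta/128$ in absolute value, and likewise for $j$. An interval $I$ covers at most two blocks partially, so $|\int_Ie|\le\eta/32$. The sets $\{v_i>y\}$ are intervals, and they miss $S$ when $y\ge M$. Hence
$$\Big|\int_0^1v_ie\Big|=\Big|\int_0^M\int_{\{v_i>y\}}e(x)\,dx\,dy\Big|\le\frac{\eta M}{32}.\qquad\blacksquare$$

A log-concave density can be very high only near its mark, so the mark can serve as the anchor. This follows from the standard monotone hazard rate argument (see Bagnoli and Bergstrom, 2005), which we include.

**Lemma 2.** *Let $v$ be log-concave, with maximum $K$ and $\alpha$-mark $q$, where $\alpha\in[1/4,3/4]$. Then:*

*(a) $V(q-s,q)$ and $V(q,q+s)$ are at least $\min\{1,Ks\}/8$ for all $s>0$;*

*(b) $v(x)\le4/|x-q|$ for all $x\neq q$.*

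*Proof.* For $y<x$ and $r\ge0$, log-concavity gives $v(y)v(x+r)\le v(x)v(y+r)$. Integrating over $r$ yields $v(y)(1-F(x))\le v(x)$. Symmetrically, $v(y)F(x)\le v(x)$ for $y>x$. Thus
$$v(x)\ge K\min\{F(x),1-F(x)\}. \tag{4}$$
If $V(q,q+s)<1/8$, then $F$ lies in $[1/8,7/8]$ on $[q,q+s]$, and (4) gives $V(q,q+s)\ge Ks/8$. The left side is symmetric, which proves (a). Next, (4) gives $v(q)\ge K/4\ge v(x)/4$. By unimodality, the density is at least $v(x)/4$ between $q$ and $x$. Its integral is one, which proves (b). $\blacksquare$

Our first Proposition shows that medians suffice when they are distinct and, with three or more agents, only then.

**Proposition 1.** *Suppose that densities are log-concave.*

*(a) Let $\alpha\in[1/4,3/4]$. If the $\alpha$-marks are at least $\delta>0$ apart, then TS with $z_i=q_i$ and $\eta=\delta/(300n^2)$ is strictly envy-free. It uses only the marks, and has $O(n^2/\delta)$ intervals.*

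*(b) If $n\ge3$ and two medians coincide, no allocation is envy-free for all profiles with the given medians.*

*Proof.* (a) By Lemma 2, $V_i(R_i)\ge\min\{1,K\eta\}/4$ and $\eta M\le\min\{K\eta,4\}\le4\min\{1,K\eta\}$, where $K=\max v_i$. So the second bracket in (2) is non-negative.

Let $K'=\min\{K,8/\delta\}$. Every other reserve is at distance at least $\delta/2$ from $q_i$, so $B\le2\eta K'$ by Lemma 2(b). By Lemma 2(a), $V_i(J)\ge\min\{1,K\delta/2\}/8\ge\delta K'/64$. Therefore
$$\frac{V_i(J)}{n^2}-2B\ \ge\ \frac{\delta K'}{n^2}\Big(\frac1{64}-\frac1{75}\Big)>0. \tag{5}$$

(b) Suppose that such an allocation exists, and that $i$ and $j$ have median $m$. Either of them could be uniform on an arbitrarily short interval centred at $m$, so each must own one side of $m$. Say that $(a,m)$ is a maximal interval of $X_i$ and $(m,b)$ is a maximal interval of $X_j$.

If $a>0$, choose $a'<a$ such that $i$ owns nothing in $(a',a)$. By continuity, for some real $\theta$ the density proportional to $e^{\theta x}$ on $[a',b]$ has median $m$. With this density, $V_i(X_i)<1/2\le V_i(X_j)$, a contradiction. Hence $a=0$, and symmetrically $b=1$. A third agent then receives nothing, and is envious. $\blacksquare$

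The $n$ queries in part (a) can be asked simultaneously. None of them can be spared, since an agent who is never queried might value only a short interval inside someone else's piece.

The number of intervals in TS grows as the medians approach each other. Our second Proposition shows that this is unavoidable, and that TS has the right dependence on both $n$ and $\delta$.

**Proposition 2.** *Let $n\ge3$, $0<\delta\le1/(100n)$ and $m_i=1/2+(i-1)\delta$. An allocation that is envy-free for all log-concave profiles with medians $m_1,\dots,m_n$ has at least $n^2/(36000\,\delta)$ intervals.*

*Proof.* We test the allocation against linear densities with a moving right endpoint. For $b\in[4/5,1]$ and $m\in[0.5,0.51]$, let
$$u_{m,b}(x)=\frac{b^2}2-m^2+(2m-b)x\quad\text{on }[0,b],$$
and let it be zero elsewhere. On $[0,b]$ this function is positive and non-decreasing, and $u_{m,b}(b)=b^2/2-(b-m)^2>1/5$. Its integral is $bm(b-m)$, half of which lies on $[0,m]$. After normalization it is thus a log-concave density with median $m$.

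First, we bound the length of each interval that an agent $i<n$ owns in $[4/5,1]$. Let $\mu_i=\mathbf 1_{X_i}-\mathbf 1_{X_{i+1}}$ and $t_i=m_i+\delta/2$. For $b\in[4/5,1]$ define
$$T_i(b)=\int_0^bu_{m_i,b}\,\mu_i,\qquad P_i(b)=\int_0^b\mu_i,$$
$$C_i(b)=\int_0^b(t_i-x)\mu_i(x)\,dx,\qquad W_i(b)=\int_0^b(b-x)\mu_i(x)\,dx.$$
On $[0,b]$ we have $u_{m_{i+1},b}(x)-u_{m_i,b}(x)=2\delta(x-t_i)$. As $i$ and $i+1$ do not envy each other,
$$0\le T_i(b)\le2\delta\,C_i(b).$$
In particular $C_i\ge0$. Expanding $u_{m_i,b}$ around $t_i$ gives
$$u_{m_i,b}(t_i)P_i(b)=T_i(b)+(2m_i-b)C_i(b),$$
so $P_i\ge0$. It follows that $W_i(b)=C_i(b)+(b-t_i)P_i(b)\ge C_i(b)\geq 0$. Also, $W_i$ is non-decreasing, because $W_i'=P_i$. Writing $w_i=W_i(1)$, we obtain
$$0\le T_i(b)\le2\delta w_i\qquad\text{for all }b\in[4/5,1].$$
The function $T_i$ is continuous and piecewise differentiable, with
$$T_i'(b)=u_{m_i,b}(b)\,\mu_i(b)+W_i(b).$$
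This derivative exceeds $1/5$ in the interior of $X_i\cap[4/5,1]$. Hence every interval of $X_i\cap[4/5,1]$ has length at most $10\delta w_i$.

Second, we bound the sum of the $w_i$. Since $P_i(1)\ge0$, we have $|X_1|\ge\dots\ge|X_n|$, and so $|X_n|\le1/n$. The function $u_{m_n,1}$ takes values in $[0.23,0.26]$, and agent $n$ does not envy agent 1. Thus $|X_1|\le2|X_n|\le2/n$. The sum of the $w_i$ telescopes:
$$\sum_{i<n}w_i=\int_0^1(1-x)(\mathbf 1_{X_1}-\mathbf 1_{X_n})\,dx\le\frac2n.$$

Third, we show that agents $1,\dots,n-1$ own a fixed amount of $[4/5,1]$. Let $\lambda_i=|X_i\cap[4/5,1]|$. The function $u_{m_n,4/5}$ has integral at least $0.118$ and maximum at most $0.236$. Agent $n$ must receive at least $1/n$ of this integral, so $|X_n\cap[0,4/5]|\ge1/(2n)$. Therefore $\lambda_n\le1/(2n)\le1/6$, and $\sum_{i<n}\lambda_i\ge1/5-1/6=1/30$.

Finally, let $N_i$ be the number of intervals of $X_i\cap[4/5,1]$. For $i<n$ we have both $\lambda_i\le10\delta w_iN_i$ and $\lambda_i\le2/n$. Taking the geometric mean of these bounds and applying the Cauchy–Schwarz inequality,
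$$\frac1{30}\le\sum_{i<n}\sqrt{\frac{20\delta}{n}w_iN_i}\le\sqrt{\frac{40\delta}{n^2}\sum_{i<n}N_i}.$$
Rearranging gives the result. $\blacksquare$

A general unimodal density can hide a tall spike away from its median. The spike must be at the peak, however, so it is enough to move the reserve there.

**Proposition 3.** *Suppose that densities are unimodal.*

*(a) If the medians are at least $\delta>0$ apart, and so are the peaks, then TS with $\alpha=1/2$, $z_i=p_i$ and $\eta=\delta^2/(40n^2)$ is strictly envy-free. It uses only the peaks and medians, and has $O(n^2/\delta^2)$ intervals.*

*(b) Neither report suffices alone. For $n=3$, there are distinct peaks for which no allocation is envy-free for all profiles with those peaks, and the same is true of medians.*

*Proof.* (a) The density is at least $v_i(x)$ between $p_i$ and $x$. This gives $V_i(R_i)\ge\eta M$, so the second bracket in (2) is non-negative. It also gives $v_i(x)\le1/|x-p_i|$, so $B\le4\eta/\delta$.

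We claim that $V_i(J)\ge|J|/2=\delta/4$. By symmetry, let $J$ lie to the right of $q_i$. If the claim fails, then $v_i(x)<1/2$ for some $x\in J$. By unimodality, $v_i<1/2$ on all of $[0,x]$ or on all of $[x,1]$. In the first case $V_i(0,q_i)<1/2$. In the second, since $V_i(J)<|J|/2$, we get $V_i(q_i,1)<1/2$. Both contradict the definition of the median. The first bracket in (2) is thus at least $\delta/(4n^2)-\delta/(5n^2)>0$.

(b) Take any peaks $0<p_1<p_2<p_3$, and suppose that $X$ is envy-free for all profiles with these peaks. For each $x\le p_1$, the uniform density on $[x,p_2]$ is possible for both agents 1 and 2. They therefore own equal lengths of $[x,p_2]$. Differentiating in $x$ shows that neither owns any interval in $[0,p_1]$. But then agent 1 is envious when she is uniform on $[0,p_1]$.

Now take medians $0.49$, $0.5$ and $0.51$, and suppose that $X$ is envy-free for all profiles with these medians. Agent 1 may be concentrated near $0.49$, so she owns an interval $I$ of length less than $0.01$ with endpoint $0.49$. The density $\mathbf 1_{[0.49,1]}+(0.49/|I|)\mathbf 1_I$ is unimodal with median $0.5$. For agent 2 not to envy agent 1 under this density, we need $|X_2\cap[0.49,1]|\ge0.49$. The symmetric argument with agent 3 gives $|X_2\cap[0,0.51]|\ge0.49$. Hence $|X_2|\ge0.96$, and agent 1 is envious when she is uniform on $[0,0.98]$. $\blacksquare$

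In Proposition 3 the peak is reported directly, as is usual with single-peaked preferences (e.g. Sprumont, 1991). This report is not a Robertson–Webb query.

## 4. Two mechanisms that ask fewer queries than Wang–Wu

We return to triangular densities and no longer assume that medians differ. Ties between different triangles can be avoided by choosing the level $\alpha$ at random.

**Lemma 3.** *Two different triangular densities have the same $\alpha$-mark for at most one $\alpha\in(0,1)$. In particular, marks at two levels in $(0,1)$ determine a triangular density.*

*Proof.* Let $v=\max\{0,A\}$ and $v'=\max\{0,A'\}$, where $A(x)=h-k|x-p|$, $A'(x)=h'-k'|x-p'|$ and $k\ge k'$. Suppose that they have common marks $x<y$ at two levels. They then have equal, positive integrals on each of $(0,x)$, $(x,y)$ and $(y,1)$. So $A-A'$ has a zero in each of these three intervals.

If $k>k'$, then $A-A'$ increases strictly up to $p$ and decreases strictly afterwards, so it cannot have three zeros. If $k=k'$, then $A-A'$ is strictly monotone between $p$ and $p'$, and constant on either side. Having several zeros, it vanishes on one of these sides and never changes sign. One density is then everywhere at least the other, and normalization gives $v=v'$. $\blacksquare$

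Both of the following mechanisms draw one $\alpha$ uniformly from $[1/4,3/4]$ and ask every agent for her $\alpha$-mark. An agent is *tied* if another agent gives the same answer.

1. *Random mark* (RM). Each tied agent is also asked for her $1/5$-mark, which reveals her density. Order the agents so that $q_1\le\dots\le q_n$. Let $\delta$ be the smallest distance between different marks, with $\delta=1$ if all coincide. We run TS as in Proposition 1, with three changes: $g_s=0$ whenever $q_s=q_{s+1}$; tied agents have empty reserves; and blocks are further cut at the peaks and support endpoints of the tied agents.

2. *Random mark with representatives* (RMR). Only one agent in each group of tied agents is asked for her $1/5$-mark. The mechanism attributes her density to the whole group, and then proceeds as RM.

Table 1 and our last Proposition collect the properties of these mechanisms.

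**Table 1.** Information used by each mechanism.

| Mechanism | Profiles | Information | Envy-free |
|---|---|---|---|
| Wang–Wu | Triangular | $2n$ queries | Always |
| TS | Log-concave, distinct medians | $n$ queries | Strictly |
| TS with peaks | Unimodal, distinct peaks and medians | $n$ queries and $n$ peaks | Strictly |
| RM | Triangular | At most $2n$ queries; almost surely $n$ if all densities differ | Always |
| RMR | Triangular | At most $3n/2$ queries | With probability one |

**Proposition 4.** *Suppose that densities are triangular.*

*(a) RM is always envy-free and asks at most $2n$ queries. On every profile of pairwise different densities, with probability one, it asks exactly $n$ queries and is strictly envy-free.*

*(b) RMR asks at most $3n/2$ queries, and on every profile it is envy-free with probability one.*

*(c) Every deterministic mechanism that guarantees each agent a positive utility, and hence every deterministic envy-free mechanism, asks at least $2n-2$ queries on some profile of pairwise different densities.*

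*Proof.* (a) Equations (1) and (3) remain valid. If $q_j\ne q_i$, the first term in (3) is still at least $V_i(J)/n^2$: some $g_s$ between $i$ and $j$ is non-zero, and each non-zero $g_s$ contributes at least that much. All non-empty reserves of other agents are at distance at least $\delta/2$ from $q_i$. For an untied agent $i$, the proofs of Lemma 1 and Proposition 1(a) therefore apply unchanged.

If $i$ is tied, then $v_i$ is affine on every block. The function $e$ is symmetric about the centre of the block and has integral zero there, so $\int v_ie=0$. If $q_j=q_i$, then $f_i=f_j$ and both reserves are empty, and (3) gives $V_i(X_i)=V_i(X_j)$. Otherwise (3) gives $V_i(X_i)-V_i(X_j)\ge V_i(J)/n^2-2B$, which is positive by (5). Thus RM is envy-free.

By Lemma 3, on a fixed profile there are at most $\binom n2$ values of $\alpha$ at which two agents with different densities tie. So if all densities differ, almost surely nobody is tied, and RM coincides with TS.

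(b) There are at most $n/2$ groups of tied agents. Outside the same finite set of values of $\alpha$, the members of a group have identical densities, and RMR returns the same allocation as RM.

(c) We answer the queries adversarially. When an agent is first queried, we assign her a family of triangles whose supports shrink to the point $1/2$ and which all give the same answer.

- If the query is $\mathrm{Cut}(x,\beta)$ with $x<1/2$ and $0<\beta\le1$, we take all sufficiently narrow triangles with $\beta$-mark $1/2$. They all answer $1/2$.
- For any other query, we take all sufficiently narrow triangles with right endpoint $1/2$. They agree on an evaluation query, because they lie either all inside or all outside the queried interval. On the remaining cut queries, they all answer $x$ if $\beta=0$, and otherwise all report that no cut exists.

If the agent is queried again, we fix a member of her family that differs from the densities fixed so far, and answer according to it from then on. The answers are always consistent with some profile of pairwise different densities.

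Suppose that the mechanism stops after at most $2n-3$ queries. Each piece must have positive length. If some agent was never queried, her triangle could lie inside another agent's piece, giving her zero utility. Otherwise, at least three agents were queried exactly once. Since pieces are finite unions of intervals, one of these three owns nothing in some neighbourhood of $1/2$. A narrow enough member of her family gives her zero utility, a contradiction. $\blacksquare$

## 5. Conclusion

With log-concave preferences, envy can be removed without learning the densities, provided that no two agents would halve the cake at the same point. The saving in queries is paid for in cuts, at the rate given by Propositions 1 and 2. On triangular profiles with distinct medians, everyone gains relative to the Wang–Wu mechanism, although the gain may be small, and we claim neither Pareto optimality nor strategy-proofness.

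Two questions about the triangular domain remain. Our lower bound on intervals uses densities outside that domain, so fewer intervals may be enough within it. We also do not know whether $3n/2$ queries is optimal for mechanisms that are envy-free with probability one.

## References

Aziz, H. (2026). A deterministic polynomial-query protocol for envy-free cake cutting. arXiv:2611.30002.

Bagnoli, M. and Bergstrom, T. (2005). Log-concave probability and its applications. *Economic Theory* 26.

Balkanski, E., Brânzei, S., Kurokawa, D. and Procaccia, A. (2014). Simultaneous cake cutting. *AAAI*.

Bhardwaj, B., Kumar, R. and Ortega, J. (2020). Fairness and efficiency in cake-cutting with single-peaked preferences. *Economics Letters* 190, 109064.

Brânzei, S. (2015). A note on envy-free cake cutting with polynomial valuations. *Information Processing Letters* 115.

Chèze, G. (2020). Envy-free cake cutting: A polynomial number of queries with high probability. arXiv:2005.01982.

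Farhadi, A. and Hajiaghayi, M. (2026). The query complexity of envy-free division: Cake, chores, and mixed resources. arXiv:2611.11424.

Freeman, R., Witkowski, J., Vaughan, J. W. and Pennock, D. (2024). An equivalence between fair division and wagering mechanisms. *Management Science* 70.

Gneiting, T. and Raftery, A. (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association* 102.

Kurokawa, D., Lai, J. and Procaccia, A. (2013). How to cut a cake before the party ends. *AAAI*.

Mackenzie, S. and Suzuki, M. (2026). Exact envy-free cake cutting with polynomial expected queries. arXiv:2610.28535.

Procaccia, A. (2009). Thou shalt covet thy neighbor's cake. *IJCAI*.

Robertson, J. and Webb, W. (1998). *Cake-Cutting Algorithms: Be Fair If You Can*. A K Peters.

Sprumont, Y. (1991). The division problem with single-peaked preferences: A characterization of the uniform allocation rule. *Econometrica* 59.

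Steinhaus, H. (1948). The problem of fair division. *Econometrica* 16.

Wang, C. and Wu, X. (2019). Cake cutting with single-peaked valuations. *COCOA*.

Webb, W. (1999). An algorithm for super envy-free cake division. *Journal of Mathematical Analysis and Applications* 239.
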